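# On Power Laws That Force Hierarchies: A Sharp Threshold at Exponent One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching hierarchies create power laws of mutual information, and the power laws of natural data are therefore read as evidence of hierarchical structure. We prove a converse for individual strings and find where it ends. Suppose that a string consists of substrings of at most $n$ bits, and that its past carries at most $nd^{-\nu}$ bits of algorithmic information about a substring $d$ steps ahead. For $0<\nu<1$ we construct a hierarchy in which every node above $L$ substrings holds $O(\varepsilon^{-(1+\nu)/(1-\nu)}nL^{-\nu})$ bits and reduces the average pairwise information between its branches to $\varepsilon nL^{-\nu}$, provided that this target exceeds logarithmic precision. The dependence on $\varepsilon$ is optimal. For $\nu\ge1$ and small fixed $\varepsilon$ the conclusion fails: for some such strings, every hierarchy with bounded branching and this accuracy at all nodes has a large node that stores a constant fraction of the data beneath it. If only pairwise information is known to follow a power law, a weaker converse holds below exponent one and fails above it.

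**Keywords:** Hierarchical compression · Algorithmic complexity · Power laws · Common information · Predictive information · Universal induction

## 1 Introduction

A system that learns from experience has to find short descriptions of what it sees. Solomonoff's theory [1] says what the ideal outcome would be, but a practical search must be confined to descriptions of some particular form. Hierarchies are the favorite candidate. One would like to justify this choice by a property of the data that can be stated without knowing how they were produced.

Power laws have been proposed for this role. Lin and Tegmark [2] showed that mutual information can decay like a power of the distance in recursive grammars, but not in finite Markov models. Franz [3], building on incremental compression [4,5], derived a power law bound on algorithmic information in branching compression hierarchies. His argument assumes that two substrings are independent given their common ancestor, and that the ancestor's information about them shrinks with its height. He took the abundance of power laws in nature as evidence that natural data have hierarchical representations with short features.

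This last step needs the opposite implication. The work just cited, and more recent work such as [6,7], starts from a hierarchy and derives or measures its correlations. The hierarchical explanation has also been questioned on empirical grounds [8]. Does a power law by itself guarantee that suitable ancestors exist?

There is a good reason for doubt. Mutual information need not correspond to any shared string [9]. A string that makes two others even approximately independent, their common information in the sense of Wyner [10], may have to be almost as long as one of them, although they share only a tiny fraction of their bits [11]. The closest general positive result that we know is the pinning lemma [12,13]: conditioning on at most $m$ randomly chosen $n$-bit variables brings the average pairwise information down to $O(n/m)$. To get below $\varepsilon nL^{-\nu}$ in a window of $L$ substrings, it spends about $nL^{\nu}/\varepsilon$ bits. This cost grows with the scale, while the information to be explained shrinks.

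We show that $O(nL^{-\nu})$ bits suffice for fixed $\varepsilon$, at all nodes of a tree simultaneously, if the information in the past about a substring $d$ steps ahead is at most $nd^{-\nu}$ with $0<\nu<1$ (Sect. 3). No generating process is assumed. We then prove that our dependence on $\varepsilon$ is optimal and that the statement is false for every $\nu\ge1$ (Sect. 4). Section 5 finds the same threshold for a weaker converse that applies to pairwise power laws.

## 2 Preliminaries

We fix an optimal prefix machine and write $f(p)$ for the output of the program $f$ on the condition $p$. Logarithms are binary, $l(\cdot)$ is length and $K(x|p)$ is prefix complexity. We call $f$ a *shortest program given $p$* if $l(f)=K(f(p)|p)$. The information in $x$ about $y$ given $q$ is $I(x:y|q)\equiv K(y|q)-K(y|q,x)$.

The data are a string $x=x_1\cdots x_N$ with a known division into substrings of length at most $n$, where $n,N\ge2$. We write $x_{\le j}$ for the list of the first $j$ substrings, which is empty if $j\le0$. Put $\lambda\equiv\log(nN)$. A "+" above a relation means that it holds up to $O(\lambda)$. Hidden constants depend only on the machine and on fixed parameters such as the exponents and the branching bound. We use the chain rule [14, Sect. 3.9]

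$$K(y,z|q)=K(y|q)+K(z|y,q)+O(\log(l(y)+l(z)+2)),$$

whose error does not depend on $q$. It implies, with logarithmic errors, that $I$ is symmetric, obeys its own chain rule and does not increase when an argument is processed by a short program.

A *$b$-tree* has the leaves $1,\dots,N$ in this order and at equal depth, and all nodes of an inner level have the same number of children, between $2$ and $b$. We identify a node $v$ with its interval of leaves, call $L=|v|$ its size, and write $x_v$ for the list of its substrings. For $0\le\nu<1$ we set

$$\theta\equiv\frac{1+\nu}{1-\nu}.$$

## 3 Slow Power Laws Create Branching Hierarchies

The construction proceeds greedily from the root. At each node we buy the feature that best compresses the individual substrings below it, at a price of about $1/m$ per bit. The power law limits the gain per substring to about $n(L/m)^{-\nu}$, so that about $m^{1+\nu}nL^{-\nu}$ bits are bought. Any substantial information left between two branches could be turned into another profitable feature. Hence what remains is only about $m^{\nu-1}nL^{-\nu}$, which tends to zero with growing $m$ when $\nu<1$.

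**Definition 1 (Hierarchy and residual information).** *A **hierarchy** for $x$ assigns a string $f_v$, called a feature, to every node of a $b$-tree. Let $q_v$ be the list of features on the path from the root to $v$, inclusive, and $l(q_v)$ their total length. We require $f_j(q_u)=x_j$ for every leaf $j$ with parent $u$. The **residual information** $R_v$ of an inner node $v$ is the average of*

$$I(x_j:x_i\,|\,q_v)$$

*over all pairs $i<j$ that lie in different children of $v$.*

Thus $R_v$ measures the failure of the conditional independence assumed in [3, Theorem 1]. Our definition differs from the one given there in that a child inherits its parent's entire list and features need not be shortest features in the sense of [4]. Every string has a hierarchy with $R_v\overset{+}{=}0$, since the root could store $x$. The question is how short the lists $q_v$ can be.

**Definition 2 (Information locality).** *For $\nu>0$, the string $x$ is **$\nu$-local** if*

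$$I(x_{\le j-d}:x_j)\le n\,d^{-\nu}\qquad\text{for all }1\le d<j\le N.\tag{3.1}$$

*Every string counts as $0$-local, since (3.1) then holds up to $O(\lambda)$.*

Since $n$ is only an upper bound on the substring lengths, a larger amplitude in (3.1) can be absorbed into it.

**An Example.** Give each node $v$ of a binary tree an independent random string of length $\lfloor cn|v|^{-\nu}\rfloor$, and let $x_j$ concatenate the strings on the path to $j$. Then $x_j$ shares with $x_{\le j-d}$ only strings of nodes larger than $d$. Hence $x$ is $\nu$-local for small $c$ and large $n$. Here the ancestors are visible in the data, they have length $O(nL^{-\nu})$, and they account for the dependence between their branches. For a general $\nu$-local string, such ancestors have to be constructed.

The first difficulty is that $x_j$ is too long to serve as a feature, even if it helps to describe many other substrings. We need a short string that helps equally well.

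**Lemma 1 (Short helpers).** *Let $w=(w_1,\dots,w_r)$ with $r\le N$, let $y$ and all $w_i$ have length at most $n$, and let $q$ be arbitrary. There is a string $z$ with*

$$l(z)\overset{+}{\le}2\,I(w:y|q)\qquad\text{and}\qquad\sum_{i}K(w_i|q,z)\le\sum_iK(w_i|q,y)+O(r).$$

For long sequences of independent samples this is the classical covering argument of coding with side information [15], and the factor 2 is not needed. For individual strings we combine it with two known ideas: replacing a string by one of its many look-alikes [16,17], and paying for derandomization with information about the halting problem [18]. The point of the proof is that this payment need not exceed the mutual information.

For $j\in v$, let $d_j\ge1$ be the rank of $j$ within its child of $v$, so that $x_{\le j-d_j}$ is everything to the left of that child. Both the size of a feature and the residual information will be controlled by

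$$G_v(q)\equiv\frac1L\sum_{j\in v}I(q,x_{\le j-d_j}:x_j).$$

**Lemma 2 (Greedy features leave little information).** *Let $v$ be an inner node of size $L$, let $p$ be the list of its parent (empty at the root), and let $0<\eta\le1$. Among all shortest programs $f$ given $p$, let $f_v$ minimize*

$$\eta\,l(f)+\frac1L\sum_{i\in v}K(x_i|p,f).\tag{3.2}$$

*Then*

$$\eta\,l(f_v)\overset{+}{\le}\frac1L\sum_{i\in v}I(f_v:x_i|p)\overset{+}{\le}G_v(q_v),\qquad R_v\overset{+}{\le}8\eta\,G_v(q_v).\tag{3.3}$$

Objectives similar to (3.2) are used for learning latent factors in [19]. The power law enters through the next lemma.

**Lemma 3 (Information budget).** *Let $x$ be $\nu$-local with $0\le\nu<1$, let $q$ have length polynomial in $nN$, and let $m\ge b$ be real. For any $r$ consecutive inner nodes of size $L$,*

$$\frac1r\sum_vG_v(q)\overset{+}{\le}\frac{K(q)}{rm}+\Big(2+\frac1{1-\nu}\Big)m^{\nu}nL^{-\nu}.\tag{3.4}$$

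Together these give the converse.

**Theorem 1 (Power laws with exponent below one force hierarchies).** *For $0<\nu<1$ and $b\ge2$ there is a constant $C$ with the following property. Let $x$ be $\nu$-local, $0<\varepsilon\le1$ and $\varepsilon nN^{-\nu}\ge C\lambda$. Then on every $b$-tree there is a hierarchy for $x$ such that every inner node $v$, of size $L$, satisfies*

$$R_v\le\varepsilon\,nL^{-\nu}\qquad\text{and}\qquad l(q_v)\le C\,\varepsilon^{-\theta}\,nL^{-\nu}.\tag{3.5}$$

*Moreover, $I(q_u:f_v)\overset{+}{=}0$ whenever $u$ is the parent of $v$.*

Suppose that the power law is attained, in the sense that $I(x_j:x_i)\ge cn|i-j|^{-\nu}$ for a constant $0<c\le1$, and take $\varepsilon=c/2$. Since

$$I(x_j:x_i)\overset{+}{\le}I(q_v:x_i)+I(x_j:x_i|q_v),$$

three quantities then have the same order $nL^{-\nu}$, up to $O(\lambda)$: the average information between substrings in different branches, the average information of the ancestor about a substring, and the length of the ancestor. The independence of features from their ancestors, approximate conditional independence and geometric decay with height have all become consequences of the power law.

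## 4 Fast Power Laws Do Not Imply Short Features

One might expect faster decay to make the task easier. However, conditioning can create dependence. A feature that removes the correlations at one node may be the key that decrypts new correlations at the next. Our building block is a pair of strings whose mutual information is locked by a one-time pad. It adapts Muchnik's construction of information that cannot be extracted [11].

**Lemma 4 (Locked information).** *For integers $1\le k\le\sigma$ there is a function $E_{\sigma,k}:\{0,1\}^\sigma\times\{0,1\}^\sigma\to\{0,1\}^k$, computable from $\sigma$ and $k$, with the following property. Let $s,s'\in\{0,1\}^\sigma$, $p\in\{0,1\}^k$ and $e=E_{\sigma,k}(s,s')\oplus p$. For any $q$, put $\alpha=K(s|q)$, $\beta=K(s'|q)$ and $\pi=K(p|q)$. Then*

$$I(s:s',e\,|\,q)\ge\min\{k-\pi,\ \alpha,\ \beta,\ \alpha+\beta-\pi\}-O(\log(2\sigma)).\tag{4.1}$$

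Once an ancestor knows the pad $p$, it can remove the dependence only by learning almost all of $s$ or $s'$. These may be much longer than $p$, and we use them in turn as pads on a finer scale.

The source of the threshold can now be seen. If a node is divided into $m$ cells, the power law allows each cell a secret of about $m^\nu nL^{-\nu}$ bits. This suffices to lock about $m^\nu/\varepsilon$ links of $\varepsilon nL^{-\nu}$ bits each. Up to constants, the number of cells that the hierarchy must resolve can therefore grow by the rule

$$m\mapsto m^{\nu}/\varepsilon .$$

For $\nu<1$ the growth stops at $m\approx\varepsilon^{-1/(1-\nu)}$. For $\nu\ge1$ it continues down to single substrings.

**Theorem 2 (Optimality, and failure from exponent one onward).** *For $\nu>0$, $b\ge2$ and $0<\gamma<1$ there is $c>0$ such that the following holds for every $0<\varepsilon\le c$. There are arbitrarily large powers of two $N$ and, for all $n$ sufficiently large given $N$ and $\varepsilon$, a $\nu$-local string $x$ with these properties:*

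1. *$I(x_i:x_j)\ge cn|i-j|^{-\nu}$ for all $i\ne j$.*
2. *Every hierarchy for $x$, on any $b$-tree, with $R_v\le\varepsilon n|v|^{-\nu}$ at all inner nodes has an inner node $v$ of size $L\ge N^\gamma$ with*

$$I(q_v:x_v)\ge\begin{cases}c\,\varepsilon^{-\theta}\,nL^{-\nu}&\text{if }\nu<1,\\[2pt] c\,nL&\text{if }\nu\ge1.\end{cases}\tag{4.2}$$

The same bounds follow for $l(q_v)$ with a smaller constant, so Theorem 1 is optimal up to a constant factor. For $\nu\ge1$ the ancestor holds a constant fraction of all the data below it. Since (4.2) counts only information about $x_v$, it is not caused by the inheritance of irrelevant features.

## 5 The Same Threshold for Pairwise Information

Experiments usually measure the information between two positions. Its exponent $\mu$ may be larger than the exponent $\nu$ in (3.1), and $\nu$ may be unknown. Explaining the pairwise information then requires a residual that is small compared to $nL^{-\mu}$. We can achieve this on average over each level.

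**Theorem 3 (Hierarchies for two exponents).** *For $0\le\nu\le\mu<1$ and $b\ge2$ there is a constant $C$ with the following property. Let $x$ be $\nu$-local, $0<\varepsilon\le1$ and $\varepsilon nN^{-\mu}\ge C\lambda$. Then on every $b$-tree there is a hierarchy for $x$ such that, for each inner level with nodes of size $L$, the average of $R_v$ on the level is at most $\varepsilon nL^{-\mu}$, and the features on and above the level have total length at most*

$$C\,\varepsilon^{-\theta}\,nN\,L^{-\theta(1-\mu)}.\tag{5.1}$$

The case $\nu=0$ needs no assumption on $x$ and amounts to using the pinning lemma on every level. Each positive $\nu$ improves the exponent of $L$. In all cases the upper levels take up a geometrically decreasing share of the $nN$ bits available to the data. For $\mu>1$ even this can fail, and on every level at once.

**Theorem 4 (Summable power laws need not come from hierarchies).** *For $\mu>1$ there is $a>0$ such that, for every $N$ and all sufficiently large $n$, there is a string $x$ with $I(x_i:x_j)=an|i-j|^{-\mu}+o(n)$ for all $i\ne j$ and the following property. In any hierarchy for $x$, if the features on and above an inner level with nodes of size $L$ have total length at most $nN/100$, then the average of $R_v$ on that level is at least $\frac a2nL^{-\mu}$.*

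Here every pair of positions gets a link of its own, which is affordable because $\sum_d d^{-\mu}$ converges. Direct links between pairs also underlie the random pair model of [20]. Ours are made expensive to remove by Lemma 4.

## 6 Discussion

The step from a power law to a hierarchy is valid in a precise range. If predictive information is bounded by a power law with exponent below one, there are ancestors no longer than a constant times that bound which leave only a small part of it as pairwise information. From exponent one onward there is no such guarantee. Measured pairwise exponents often lie below one, for instance $1/2$ along a line in the critical two-dimensional Ising model [2] and about $0.3$ for text at long distances [21]. These are Shannon quantities for single symbols, so the comparison is only suggestive.

The results have limits. Our hierarchies remove pairwise dependence on average. We do not claim that whole branches become independent, or that the total description length approaches $K(x)$. The construction needs no backtracking, but each step minimizes an incomputable quantity. The counterexamples are finite strings with $n$ large compared to $N$. Theorem 2 uses accuracy at every node, and Sect. 5 leaves the case $\mu=1$ open.

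Two questions seem worth pursuing. Does Theorem 1 have a version for time-bounded complexity, which would turn it into a guarantee for a search algorithm? And does the threshold move if (3.1) is required of the distant past and the distant future together?

## A Proofs

*Proof (Lemma 1).* All complexities and computations in this proof are conditional on $q$. Put $\alpha=K(y)$, $S=\sum_iK(w_i|y)$, $g=\max\{0,I(w:y)\}$ and

$$Y=\Big\{y':\ l(y')\le n,\ K(y')\le\alpha,\ \sum_iK(w_i|y')\le S\Big\}.$$

This set contains $y$ and can be enumerated from $w$ and $O(\lambda)$ bits. Hence

$$\log|Y|\overset{+}{\ge}K(y|w)\ge\alpha-g.\tag{A.1}$$

Let $\omega$ be the first $t=g+\lceil c\lambda\rceil$ bits of the halting probability of the machine with condition $q$. The constant $c$ is chosen below. Let $T$ be the least number such that the programs halting within $T$ steps have total weight above $0.\omega$. Then $T$ is computable from $\omega$. Conversely, $\omega$ is computable from $t$ and any number $T'\ge T$, as the first $t$ bits of the weight at time $T'$. All halting programs of length at most $t$ halt within $T$ steps, so $\omega$ computes a string of complexity above $t$. This gives Chaitin's bound $K(\omega)\ge t-O(1)$ [22], uniformly in $q$. We write $K^T$ for complexity with time bound $T$.

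Call $y'\in Y$ *typical* if $K(y'|w,\omega)\ge\log|Y|-1$. At least half of $Y$ is typical. Let $y'$ be typical, let $u$ be either empty or one of the $w_i$, and suppose that $\omega$ can be computed from $u$, $y'$, $t$ and $O(\lambda)$ further bits. By the chain rule and (A.1),

$$\begin{aligned}\alpha+K(u|y')&\overset{+}{\ge}K(\omega,u,y')\overset{+}{=}K(\omega)+K(u|\omega)+K(y'|u,\omega)\\&\overset{+}{\ge}t+K(u|\omega)+\alpha-g.\end{aligned}$$

Therefore $K(u|\omega)+c\lambda\le K(u|y')+O(\lambda+\log c)$. Fix $c$ so large that this is impossible for empty $u$ and implies $K(u|\omega)\le K(u|y')$ otherwise. We draw two conclusions for typical $y'$.

First, $K^T(y')\le\alpha$. Otherwise we could search for a program of length at most $\alpha$ for $y'$ and obtain $\omega$ from its running time.

Second, with $k_i=K(w_i|\omega)$,

$$\min\{K^T(w_i|y'),\,k_i\}\le K(w_i|y')\quad\text{for every }i.\tag{A.2}$$

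This is clear if a shortest program for $w_i$ given $y'$ halts within $T$ steps. If none does, we can find one from $w_i$, $y'$ and its length, and its running time yields $\omega$. Then $k_i\le K(w_i|y')$ by the choice of $c$.

What remains is a finite covering problem. Let $Y_0=\{y':K^T(y')\le\alpha\}$, so that $|Y_0|\le2^\alpha$. An *instance* is a list $(w_i',k_i')_{i\le r}$ with $l(w'_i)\le n$ and integers $0\le k'_i\le\max_ik_i$. There are $2^{O(nN)}$ instances. Say that $y'\in Y_0$ *serves* an instance if $\sum_i\min\{K^T(w'_i|y'),k'_i\}\le S$. Choose an integer power of two $D$ with $|Y|/4<D\le|Y|/2$, and call an instance *rich* if at least $D$ strings serve it. By our two conclusions, $(w_i,k_i)_{i\le r}$ is rich.

By the union bound, a random list of $O(nN2^\alpha/D)$ members of $Y_0$ contains, with positive probability, a string serving each rich instance. The first such list can be found by exhaustive search from $\omega$ and $O(\lambda)$ bits of parameters. Let $z$ encode $\omega$, these parameters, and the index in the list of a string $y''$ serving $(w_i,k_i)_{i\le r}$. By (A.1),

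$$l(z)\overset{+}{\le}t+\alpha-\log D\overset{+}{\le}2g.$$

Since $z$ computes both $y''$ and $\omega$, we have $K(w_i|z)\le\min\{K^T(w_i|y''),k_i\}+O(1)$. Summing over $i$ proves the lemma. □

*Proof (Lemma 2).* The minimum exists because $\eta>0$. Comparing $f_v$ in (3.2) with a shortest program for the empty string gives the first inequality of (3.3). The second holds term by term.

Write $q=q_v$. For any $z$ of polynomial length, compare $f_v$ with a shortest program for the pair $(f_v,z)$ given $p$. Since $f_v$ is self-delimiting, this program has length at most $l(f_v)+l(z)+O(\lambda)$. Minimality gives

$$\frac1L\sum_{i\in v}I(z:x_i|q)\overset{+}{\le}\eta\,l(z).\tag{A.3}$$

Fix $j\in v$ outside the first child, let $P_j$ be the union of the children to the left of the child of $j$, and let $w=(x_i)_{i\in P_j}$. Apply Lemma 1 with $y=x_j$ and insert the resulting $z$ into (A.3). All terms of that sum are at least $-O(1)$, so

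$$\frac1L\sum_{i\in P_j}I(x_j:x_i|q)\overset{+}{\le}2\eta\,I(w:x_j|q)\overset{+}{\le}2\eta\,I(q,x_{\le j-d_j}:x_j).$$

Summing over $j$ bounds the total over all pairs by $L^2(2\eta G_v(q)+O(\lambda))$. There are at least $L^2/4$ pairs, and the bound on $R_v$ follows. □

*Proof (Lemma 3).* If $L<m$, the trivial bound $G_v(q)\overset{+}{\le}n$ suffices. Otherwise put $\ell=\lfloor L/m\rfloor\ge L/(2m)$, $e_j=\min\{d_j,\ell\}$ and $h(j)=K(q|x_{\le j})$. Monotonicity, the chain rule, symmetry and (3.1) give

$$\begin{aligned}I(q,x_{\le j-d_j}:x_j)&\overset{+}{\le}I(x_{\le j-e_j}:x_j)+I(x_j:q\,|\,x_{\le j-e_j})\\&\overset{+}{\le}n\,e_j^{-\nu}+h(j-\ell)-h(j).\end{aligned}$$

We average over the $rL$ consecutive positions. The differences telescope to at most $\ell\,(K(q)+O(1))$, which gives the first term of (3.4). Further, $e_j^{-\nu}\le\ell^{-\nu}+d_j^{-\nu}$ and $\ell^{-\nu}\le2(L/m)^{-\nu}$. A child has size $L'\ge L/b\ge L/m$, and the average of $d^{-\nu}$ over $1\le d\le L'$ is at most $(L')^{-\nu}/(1-\nu)$. This gives the second term. □

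*Proof (Theorem 1).* Put $\kappa=1-2^{-\nu/2}$ and $m_0=\max\{b,1/\kappa\}$. Let $m$ be a parameter with $m_0\le m\le m_0n^{1/(1-\nu)}$. Starting at the root, choose the features of the inner nodes by Lemma 2 with $\eta=1/(\kappa m)$. At a leaf $j$, take a shortest program for $x_j$ given the parent's list.

Since $\eta\,l(f_v)\overset{+}{\le}n$, all lengths are polynomial in $nN$. The features on a path are self-delimiting and can be read one after another, so $K(q_v)\overset{+}{\le}l(q_v)$. If $u$ is the parent of $v$, then $K(f_v|q_u)\ge l(f_v)-O(1)$ because $f_v$ is a shortest program. Hence $I(q_u:f_v)\overset{+}{=}0$.

For an inner node $v$ put $B_v=m^{1+\nu}nL^{-\nu}$. We use Lemma 2, Lemma 3 with $r=1$, and $\lambda\le nL^{-\nu}$. With $l(q_u)=0$ if $v$ is the root, they give

$$l(q_v)-l(q_u)\le\kappa m\,G_v(q_v)+O(m\lambda)\le\kappa\,l(q_v)+C_1B_v.\tag{A.4}$$

The constants $C_1,C_2,C_3$ do not depend on $m$. Thus $l(q_v)\le2^{\nu/2}(l(q_u)+C_1B_v)$. As $B_u\le2^{-\nu}B_v$, induction from the root yields

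$$l(q_v)\le C_2B_v,\qquad C_2=2^{\nu/2}C_1/\kappa.$$

Inserting this into Lemma 3 gives $G_v(q_v)=O(m^\nu nL^{-\nu})$. By Lemma 2, for some $C_3\ge1$,

$$R_v\le C_3\,m^{\nu-1}nL^{-\nu}+O(\lambda).$$

Take $m=m_0(2C_3/\varepsilon)^{1/(1-\nu)}$. If $C$ is large enough, the assumption $\varepsilon nN^{-\nu}\ge C\lambda$ places $m$ in the permitted range and makes the error term at most $\frac\varepsilon2nL^{-\nu}$. Since $m^{1+\nu}=O(\varepsilon^{-\theta})$, both bounds in (3.5) follow. □

*Proof (Lemma 4).* We claim that some function $E$ satisfies

$$\#\{(y,y')\in A\times B:E(y,y')\oplus h(y')\in P\}\le2^{1-k}|A||B||P|+4\sigma W\tag{A.5}$$

for all nonempty $A,B\subseteq\{0,1\}^\sigma$ and $P\subseteq\{0,1\}^k$ and all $h:B\to\{0,1\}^k$, where $W=|A|+|B|+|P|$.

For uniformly random $E$, the left side $X$ is a sum of independent indicators with mean $\bar X=2^{-k}|A||B||P|$. Hence $\mathbb E\,2^X\le\exp(\bar X)\le2^{2\bar X}$, and (A.5) fails with probability at most $2^{-4\sigma W}$. For given cardinalities there are at most $2^{2\sigma W}$ choices of $(A,B,P,h)$. The total failure probability is at most $(\sum_{i\ge1}4^{-i})^3<1$. Let $E_{\sigma,k}$ be the first function that satisfies (A.5).

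Now let $A$, $B$ and $P$ consist of the strings of the appropriate length whose complexity given $q$ is at most $\alpha$, $\beta$ and $\pi$, respectively. Put $\tau=K(e|s',q)$. Consider all triples $(y,y',e')$ with

$$y\in A,\quad y'\in B,\quad K(e'|y',q)\le\tau,\quad E_{\sigma,k}(y,y')\oplus e'\in P.$$

They can be enumerated from $q$ and $O(\log(2\sigma))$ bits, and they include $(s,s',e)$. Each $y'$ admits at most $2^\tau$ values of $e'$, so the pairs $(y',e')$ are covered by the graphs of $2^\tau$ functions $h$. Applying (A.5) to each of them gives

$$K(s,s',e|q)\le\tau+\max\{\alpha+\beta+\pi-k,\ \alpha,\ \beta,\ \pi\}+O(\log(2\sigma)).$$

To the same precision, the left side of (4.1) equals $\alpha+\beta+\tau-K(s,s',e|q)$. □

*Proof (Theorem 2).* **Parameters.** Choose a power of two $\rho$ with $\rho\ge2b$ and $\rho^{1-\gamma}\ge b$. Put

$$a=\tfrac18(1-2^{-\nu})\rho^{-\nu},\qquad\delta=256\,b\,\varepsilon,\qquad N=2\rho^H,$$

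where $H\ge1$ is an integer and $\varepsilon$ is so small that $\delta\le a\rho^{-\nu-1}$. If $\nu<1$, let $M=(a\rho^{-\nu}/\delta)^{1/(1-\nu)}$ and require $2^H\ge M$. If $\nu\ge1$, let $M=N$. In both cases $M\ge\rho$. We fix these numbers and let $n$ grow. All logarithmic errors, including the cost of describing the layout below, are then $o(n)$, uniformly over all hierarchies.

For $0\le t\le H$ and powers of two $L\le N$, put

$$\ell_t=N\rho^{-t},\qquad\sigma_t=\lfloor an\ell_t^{-\nu}\rfloor,\qquad k_L=\lfloor\delta nL^{-\nu}\rfloor.$$

Call the stage $t$ *admissible for $L$* if $2\le L/\ell_t\le M$. In that case $t\ge1$ and $\delta(L/\ell_t)^{1-\nu}\le a\rho^{-\nu}$, which gives

$$(L/\ell_t)\,k_L\le\sigma_{t-1}\le\sigma_t.\tag{A.6}$$

**The string.** Divide the positions into consecutive intervals of size $\ell_t$, the *$t$-cells*. Each half of each $t$-cell has a *secret* of $\sigma_t$ bits. Write $s_t(j)$ for the secret of the half containing $j$, and $\bar s_t(j)$ for the secret of the other half of the same cell. In addition, for each power of two $1\le D\le N$ and each integer $0\le r<N/D$, the interval $(rD,(r+2)D]$ has a *label* of $\lfloor anD^{-\nu}\rfloor$ bits. The two secrets of stage $0$ consist of zeros. All other secrets and all labels are disjoint pieces of one incompressible string, the *seed*.

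The substring $x_j$ consists of the labels of the intervals containing $j$ and one *part* for each stage $1\le t\le H$. This part contains $s_t(j)$. If $j\ge2$, let $L$ be the power of two with $L/2<j\le L$. If $t$ is admissible for $L$, the part also contains

$$E_{\sigma_t,k_L}\big(s^{(r)},s_t(j)\big)\oplus p_r,\qquad r=1,\dots,L/\ell_t.\tag{A.7}$$

Here $s^{(r)}$ runs through the secrets of the $t$-cells in $[1,L/2]$, and the pad $p_r$ is the $r$th piece of length $k_L$ of $\bar s_{t-1}(j)$. There are enough pieces by (A.6).

**The power law.** Fix $j$ and $1\le d<N$. Call the part of stage $t$ *fine* if $\ell_{t-1}\le d$, and a label *fine* if $2D\le d$. The remaining parts and labels of $x_j$ have total length at most

$$\sum_{t:\,\ell_t>d/\rho}2an\ell_t^{-\nu}+\sum_{D>d/2}2anD^{-\nu}\le\frac{4a\rho^\nu}{1-2^{-\nu}}\,nd^{-\nu}=\tfrac12nd^{-\nu}.$$

For $d=1$ nothing is fine, so $l(x_j)\le n/2$.

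Let $Y$ consist of the fine labels of $x_j$ and, for each of its fine parts, the secret $s_t(j)$ and the pads used in that part. These are disjoint pieces of the seed. Their total length equals that of the fine parts and labels. Let $Z$ be the rest of the seed.

Every piece of $Y$ belongs to a cell or interval that contains $j$ and has size at most $d$, and so begins after $j-d$. A substring $x_i$ depends only on cells and intervals that begin at or before $i$. Hence $Z$ determines $x_{\le j-d}$. Moreover, $Z$ and $x_j$ determine $Y$. Indeed, the secrets $s^{(r)}$ in (A.7) belong to cells not containing $j$ and thus to $Z$, so the pads can be recovered. Therefore

$$K(x_j|x_{\le j-d})\ge K(Y|Z)-o(n)\ge l(Y)-o(n).$$

It follows that $I(x_{\le j-d}:x_j)\le\frac12nd^{-\nu}+o(n)$, so $x$ is $\nu$-local for large $n$. Two positions at distance $d$ share a label with $d\le D<2d$, which proves property 1.

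**Descending the tree.** Take a hierarchy as in property 2. All node sizes divide $N$ and are powers of two. At a node $v=[1,L]$, call a secret $s$ *known* if $K(s|q_v)\le k_L/2$. Call a cell *open* if both of its secrets are known, and *closed* otherwise. A cell that is open at $v$ is open at the first child of $v$ when $n$ is large, because the child's list contains $q_v$ and its threshold is larger by $\Omega(n)$.

We maintain a node $v=[1,L]$ and a stage $t_0$ such that

$(*)$ $\ \ell_{t_0}\le L\le M\ell_{t_0}$, and at most a quarter of the positions of $v$ lie in closed $t_0$-cells.

This holds at the root with $t_0=0$. Since $L\ge\ell_H=2$, the node $v$ is always an inner node. Let $u$ be its first child, and let $t^*\ge t_0$ be the largest stage with $L\le M\ell_{t^*}$. Every stage $t$ with $t_0<t\le t^*$ has $\ell_t\le L/\rho\le|u|/2$ and is admissible for $L$.

If, for some such $t$, at most a quarter of the $t$-cells in $u$ are closed at $v$, we replace $(v,t_0)$ by $(u,t)$. This preserves $(*)$. Since $t_0$ increases, the descent stops after at most $H$ steps, at a node of size

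$$L\ge Nb^{-H}\ge\max\{N^\gamma,\,2^{H+1}\}.\tag{A.8}$$

At this node more than a quarter of the $t$-cells in $u$ are closed, for each $t_0<t\le t^*$. Hence, for each such $t$,

$$s_t(i)\text{ is unknown for more than }L/(8b)\text{ positions }i\in u.\tag{A.9}$$

**Many cells of the last stage are open.** We claim that at least $L/8$ positions of $W=(L/2,L]$ lie in open $t^*$-cells. By $(*)$, at least $L/4$ positions of $W$ lie in open $t_0$-cells. If the claim fails, more than $L/8$ of these lie in closed $t^*$-cells. For each such position, take its closed cell of least stage $t>t_0$. These cells lie in $W$, any two of them are equal or disjoint, and each has a half whose secret is unknown. So for more than $L/16$ positions $j\in W$ there is a stage $t_0<t\le t^*$ such that $s_t(j)$ is unknown and $\bar s_{t-1}(j)$ is known.

Pair such a $j$ with any $i$ from (A.9) for the same stage. The substring $x_i$ contains $s=s_t(i)$. The substring $x_j$ contains $s'=s_t(j)$ and $E_{\sigma_t,k_L}(s,s')\oplus p$, where $p$ is a piece of a known secret. In Lemma 4 we thus have $\alpha,\beta>k_L/2$ and $\pi\le k_L/2+o(n)$. Hence $I(x_j:x_i|q_v)\ge k_L/2-o(n)$. The average $R_v$ runs over at most $L^2/2$ pairs, each contributing at least $-O(1)$, so

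$$R_v\ge\frac2{L^2}\cdot\frac L{16}\cdot\frac L{8b}\cdot\frac{k_L}2-o(n)=2\varepsilon nL^{-\nu}-o(n).$$

For large $n$ this contradicts the assumed accuracy, and the claim is proved.

**Counting.** Write $\ell=\ell_{t^*}$ and $\sigma=\sigma_{t^*}$. By the claim, at least $L/(4\ell)$ secrets of stage $t^*$ are known and contained in $x_v$. Since $M\ge\rho$ we have $t^*\ge1$, so these secrets are disjoint pieces of the seed. Each has length $\sigma$ and complexity at most $k_L/2\le\sigma/2$ given $q_v$. Consequently

$$I(q_v:x_v)\ge\frac L{4\ell}\cdot\frac\sigma2-o(n)=\frac a8\Big(\frac L\ell\Big)^{1+\nu}nL^{-\nu}-o(n).$$

If $\nu\ge1$, then $t^*=H$ and $\ell=2$, and the bound is $\Omega(nL)$. If $\nu<1$, then either $t^*<H$ and $L/\ell>M/\rho$ by maximality, or $t^*=H$ and $L/\ell\ge2^H\ge M$ by (A.8). As $M^{1+\nu}$ is a constant multiple of $\varepsilon^{-\theta}$, we obtain (4.2). □

*Proof (Theorem 3).* Put $\chi=\theta(1-\mu)>0$, $\kappa=1-2^{-\chi/2}$ and $m_0=\max\{b,1/\kappa\}$. Let $m_1$ be a parameter with $m_0\le m_1\le m_0n^{1/(1-\nu)}$. Build the hierarchy as in Theorem 1, using at nodes of size $L$ the values

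$$m=m_1L^{(\mu-\nu)/(1-\nu)},\qquad\eta=1/(\kappa m).$$

All lengths are again polynomial in $nN$. Consider a level with $r=N/L$ nodes. Let $Q$ list the features on and above it, let $S$ be their total length, and let $S'$ be the total length strictly above it. The features are self-delimiting and the shape of the tree takes $O(\lambda)$ bits, so $K(Q)\overset{+}{\le}S$. Also $G_v(q_v)\overset{+}{\le}G_v(Q)$ for each node of the level. Summing Lemma 2 over the level and applying Lemma 3 to $Q$ gives, as in (A.4),

$$S-S'\le\kappa S+C_1B_L,\qquad B_L\equiv r\,m^{1+\nu}nL^{-\nu}=m_1^{1+\nu}\,nNL^{-\chi}.$$

The value of $B_L$ on the level above is smaller by a factor of at least $2^\chi$. By induction, $S\le C_2B_L$. Lemma 3 now bounds the average of $G_v(q_v)$ by $O(m^\nu nL^{-\nu})$. By Lemma 2, the average of $R_v$ is at most

$$C_3\,m^{\nu-1}nL^{-\nu}+O(\lambda)=C_3\,m_1^{\nu-1}nL^{-\mu}+O(\lambda),$$

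where $C_3\ge1$ does not depend on $m_1$. We take $m_1=m_0(2C_3/\varepsilon)^{1/(1-\nu)}$ and conclude as in Theorem 1. □

*Proof (Theorem 4).* Put $a=(8\sum_{d\ge1}d^{-\mu})^{-1}$, $\sigma=\lfloor n/2\rfloor$ and $k_d=\lfloor and^{-\mu}\rfloor$. Cut an incompressible seed into secrets $s_j$ of length $\sigma$ and pads $p_{ij}$ of length $k_{j-i}$, for $i<j$. Let $x_j$ consist of $s_j$, the pads $p_{jh}$ for $h>j$, and the strings

$$e_{ij}=E_{\sigma,k_{j-i}}(s_i,s_j)\oplus p_{ij}\qquad(i<j).$$

Then $l(x_j)\le3n/4$. Given all other secrets, $x_j$ determines $l(x_j)$ further bits of the seed, so $K(x_j)=l(x_j)+o(n)$. In the pair $(x_i,x_j)$ the string $e_{ij}$ is redundant, and after its removal the same argument applies. Hence $I(x_i:x_j)=k_{|i-j|}+o(n)$.

Let $Q$ list the features on and above the given level, so that $K(Q)\le nN/100+o(n)$. Call $j$ *bad* if $K(s_j|Q)<n/4$, and let $B$ be the number of bad positions. Then

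$$N\sigma-o(n)\le K(s_1,\dots,s_N)\le nN/100+N\sigma-Bn/4+o(n),$$

so $B\le N/20$ for large $n$. The residuals on the level involve at least $NL/4$ pairs, equally many for each node, and each position belongs to fewer than $L$ of them. Thus at least $4/5$ of the pairs contain no bad position.

Take such a pair $i<j$ at a node $v$, and put $k=k_{j-i}\le n/8$ and $q=(q_v,p_{ij})$. Both secrets have complexity at least $n/4-k-o(n)\ge k-o(n)$ given $q$, and the pad has complexity $O(1)$ given $q$. Since $p_{ij}$ is a piece of $x_i$, the chain rule and Lemma 4 give

$$I(x_j:x_i|q_v)\ge I(x_j:x_i|q)-o(n)\ge k-o(n)\ge anL^{-\mu}-o(n).$$

The average residual is therefore at least $\frac45anL^{-\mu}-o(n)$, which proves the theorem for large $n$. □
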